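\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\lmin}{l^{\min}}
\newcommand{\lmax}{l^{\max}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\title{Per-Flow Weighted Round-Robin Networks:\\ Exact Topology-Independent Stability Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weighted Round-Robin (WRR) and its interleaved variant (IWRR) count packets rather than bits. We determine what this costs in networks with arbitrary topology, one queue per flow, constant-rate servers and token-bucket sources. Let $\theta>1$ be the ratio of the largest to the smallest packet size. If every flow keeps the same weight along its route, the largest utilization that guarantees bounded delays is exactly $1/\theta$. If weights in $\{1,\dots,W\}$ can be optimized at every server, it is exactly $1-\prod_{k=1}^{W}\frac{(\theta-1)k}{(\theta-1)k+1}$. Up to this value an explicit rule stabilizes every network. Above it, some (very large) network is unstable for all weights and all interleavings. For packets of 64 to 1522 bytes and $W=255$, the two thresholds are $4.2\%$ and $23.4\%$. Both follow from a polynomial-time test that, for servers of equal rate, decides whether given server configurations are stable however they are interconnected. With the same packet sizes, six flows of at most four hops and unit weights suffice for instability at $79\%$ utilization.
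\end{abstract}

\section{Introduction}
A Weighted Round-Robin (WRR) scheduler lets flow $i$ send up to $w_i$ packets per round. Interleaved WRR (IWRR) spreads these packets over the round \cite{KSC}. In both cases, the share of bandwidth that a flow obtains depends on its current packet sizes and on those of its competitors. Tabatabaee, Le Boudec and Boyer \cite{TLB} found the best strict service curve of IWRR, and proved that the known curve for WRR is also the best one. On a line of rate $C$, both curves have long-term rate
\begin{equation}\label{eq:rate}
C\,\frac{w_i\lmin_i}{w_i\lmin_i+\sum_{j\ne i}w_j\lmax_j},
\end{equation}
where $\lmin_j$ and $\lmax_j$ bound the packet sizes of flow $j$. If many flows have sizes that vary by a factor $\theta$, these rates add up to only about $C/\theta$.

This loss might seem to be an artifact. To keep flow $i$ at rate \eqref{eq:rate}, the trajectory in \cite{TLB} supplies the other flows with bursts that grow with the time horizon. If all sources obey token buckets, a single server is stable up to full utilization, and so is a feed-forward network. We ask whether this remains true with cyclic dependencies. It does not: the network can produce the growing bursts by itself, even though every flow has its own queue at every server.

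Our first contribution is a stability test that examines only the configuration of each server. When the test succeeds, it gives end-to-end delay bounds in any topology (Theorem~\ref{th:bound}). This direction combines known techniques. The main point is the converse: when the test fails and the servers have equal rates, copies of the same servers can be interconnected into an unstable network (Theorem~\ref{th:exact}).

Our second contribution is the critical utilization when each flow keeps its weight along its route. It equals $1/\theta$ (Theorem~\ref{th:cons}). The loss suggested by \eqref{eq:rate} is therefore real, already for plain round-robin with identical flows.

Our third contribution concerns an operator who knows the whole network and chooses, at every server, any weights in $\{1,\dots,W\}$ and any interleaving. The critical utilization is then
\begin{equation}\label{eq:rho}
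\rho^*(\theta,W)=1-\prod_{k=1}^{W}\frac{(\theta-1)k}{(\theta-1)k+1}
\end{equation}
(Theorem~\ref{th:opt}). For comparison, per-flow Deficit Round-Robin (DRR) with quanta proportional to the rates is stable up to full utilization in every topology \cite{SV}.

These thresholds are worst cases over topologies and traffic. The network that defeats all weights at once comes from Ramsey theory and is enormous. For given weights the construction is explicit, and Section~\ref{sec:num} gives an instance with six flows.

Section~\ref{sec:back} contains background, Section~\ref{sec:model} the model and Section~\ref{sec:soa} earlier work. The test is stated in Section~\ref{sec:res} and its converse is proved in Section~\ref{sec:proof}. Section~\ref{sec:tight} gives the two thresholds and Section~\ref{sec:num} evaluates them. The remaining proofs are in the Appendix.

\section{Background}\label{sec:back}
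We use network calculus \cite{LBT,BBL}. For a flow at a server, $A(t)$ is the number of bits that have arrived up to and including time $t$, and $D(t)$ is the number transmitted by time $t$. The function $D$ is continuous, and we write $D(s,t)=D(t)-D(s)$. An interval $(s,t)$ is \emph{backlogged} if $A>D$ throughout it. A function $\beta$ is a \emph{strict service curve} if $D(s,t)\ge\beta(t-s)$ on every backlogged interval. We write $[x]^+=\max(x,0)$.

A source obeys the token bucket $(r,b)$ if it releases at most $b+rt$ bits in every closed interval of length $t$. Suppose that such a flow crosses $h$ store-and-forward servers, in FIFO order, with strict service curves $R_v[t-\tau_v]^+$, and that $R=\min_vR_v\ge r$. By the concatenation and packetizer theorems \cite[Ch.~1]{LBT}, its delay is at most
\begin{equation}\label{eq:e2e}
\frac{b+h\,\lmax}{R}+\sum_v\tau_v .
\end{equation}

We also use the following standard property of strict service, for one flow or for an aggregate.

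\begin{lemma}\label{lem:track}
Let $z$ be continuous on $[t',t'']$, with $z(t)-z(s)\le p(t-s)$ for $s\le t$. Assume that $D(s,t)\ge p(t-s)-c$ on every backlogged subinterval, where $c\ge0$, that $A\ge z-c'$ on $(t',t'')$, and that $D(t')\ge z(t')-c'$. Then $D\ge z-c-c'$ on $[t',t'']$.
\end{lemma}
\begin{proof}
Given $t$, let $s$ be the last time in $[t',t]$ with $D(s)\ge z(s)-c'$. On $(s,t)$ we have $D<z-c'\le A$. Hence $D(t)\ge D(s)+p(t-s)-c\ge z(t)-c'-c$.
\end{proof}

\section{System Model}\label{sec:model}
A network has finitely many servers (output ports) and flows. Server $v$ transmits at constant rate $C_v$. Flow $i$ has a rate $r_i>0$, packet sizes in $[\lmin_i,\lmax_i]$ with $\lmin_i>0$, and a fixed route, which is a nonempty sequence of distinct servers. The set of flows that cross $v$ is $F_v$. The \emph{utilization} is $\max_v\sum_{i\in F_v}r_i/C_v$. A packet arrives at the next server when its last bit has been transmitted. The network is initially empty.

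Server $v$ has one FIFO queue per flow and a \emph{list}. This is a finite word in which each $i\in F_v$ occurs $w_{v,i}\ge1$ times; $w_{v,i}$ is the weight of $i$ at $v$. The server scans the list cyclically, starting from its first entry. Each entry is an emission opportunity: one packet is sent if the queue is nonempty, and otherwise the entry is skipped in zero time. The scan pauses while all queues are empty. Arrivals at time $t$ are enqueued before decisions at time $t$.

WRR is the case where the entries of each flow are consecutive. IWRR is the case where the list is a sequence of cycles, the $k$th of which contains the flows of weight at least $k$. Our results hold for all lists.

A network is \emph{stable} if, for every choice of bursts $b_i$, the end-to-end delays are bounded over all trajectories in which each source $i$ obeys $(r_i,b_i)$. Otherwise it is \emph{unstable}. For token-bucket sources, unbounded backlog implies unbounded delay.

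\section{State of the Art}\label{sec:soa}
For one server, strict service curves are given in \cite[Sec.~8.2.4]{BBL} for WRR and in \cite{TLB} for IWRR. Bouillard \cite{B21} showed how to exploit constraints on cross-traffic for bandwidth-sharing policies. Constantin, Nikolaus and Schmitt \cite{CNS} did so for WRR and IWRR. Our Lemmas~\ref{lem:rr} and~\ref{lem:res} are versions of their arguments. For cyclic networks, fixed-point and linear-programming methods give sufficient conditions for stability \cite{B18,TBL}. When these methods return no finite bound, the network may or may not be stable.

For Generalized Processor Sharing (GPS), Parekh and Gallager \cite{PG} proved stability below full utilization when the weights treat the flows consistently across servers. They bound the flows one after the other, and Theorem~\ref{th:bound} follows their induction. Their conclusion does not carry over to WRR, because the effective weight of a flow changes with its packet size.

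Instability below capacity through alternating starvation goes back to \cite{LK,RS}. In adversarial queueing theory \cite{BKRSW}, FIFO is unstable at arbitrarily low load \cite{BGL}, even with a fixed set of token-bucket flows \cite{A09}. We borrow from this literature the scheme of passing a growing backlog around a ring of gadgets.

The closest negative results concern GPS. Ajmone Marsan et al.\ \cite{AM} showed that underloaded GPS networks can be unstable when the weights do not match the actual flow rates. Andrews and Zhang \cite{AZ} showed that GPS can be unstable when flows come and go. Variable packet lengths were considered by Blesa et al.\ \cite{Bl} in an adversarial model, for policies such as priority by length.

In Theorem~\ref{th:cons}, by contrast, the flows are permanent and the weights match the rates exactly. We know of no earlier instability result in this setting, and of no exact threshold for WRR networks, whether the weights are given or optimized.

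\section{A Stability Test for Round-Robin Networks}\label{sec:res}
For distinct $i,j\in F_v$, let
\[
\kappa_{v,i,j}=\frac{w_{v,j}\,\lmax_j}{w_{v,i}\,\lmin_i}.
\]
For a set $S$ of flows that contains $i$, and for $x\ge0$, let
\begin{multline}\label{eq:Phi}
\Phi_{v,i}(x;S)=x+\sum_{j\in (F_v\cap S)\setminus\{i\}}\kappa_{v,i,j}\,x\\
+\sum_{j\in F_v\setminus S}\min(r_j,\kappa_{v,i,j}\,x).
\end{multline}
Informally, this is the line rate needed to serve $i$ at rate $x$ when the flows in $S$ may be arbitrarily bursty and the others are not. Flow $i$ is \emph{safe in $S$} if $\Phi_{v,i}(r_i;S)\le C_v$ at every server $v$ on its route. A \emph{trap} is a nonempty set $S$ none of whose members is safe in $S$.

To look for a trap, start from the set of all $n$ flows and repeatedly remove a flow that is safe in the current set. If the process stops at a nonempty set, this set is a trap. Otherwise it yields a \emph{safe numbering}, in which each $i$ is safe in $\{i,\dots,n\}$. In that case no trap exists: $\Phi_{v,i}$ is nondecreasing in $S$, so the first member of any set is safe in that set. The test thus takes polynomial time.

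\begin{theorem}[Delay Bounds]\label{th:bound}
A network without a trap is stable. Specifically, take a safe numbering and, for $i\in F_v$, let
\[
P_{v,i}=\{j\in F_v: j<i,\ r_j\le\kappa_{v,i,j}r_i\}
\]
and $Q_{v,i}=F_v\setminus(P_{v,i}\cup\{i\})$. If flow $i$ has $h_i$ hops, its delay is at most $d_i$, defined recursively by
\begin{align*}
d_i&=\frac{b_i+h_i\lmax_i}{r_i}+\sum_{v:\,i\in F_v}\tau_{v,i},\\
\tau_{v,i}&=\frac{\sum_{j\in Q_{v,i}}w_{v,j}\lmax_j+\sum_{j\in P_{v,i}}(b_j+r_jd_j)}{C_v-\sum_{j\in P_{v,i}}r_j}.
\end{align*}
\end{theorem}

The proof is in the Appendix. A particular network with a trap may still be stable, for example if it is feed-forward. We show that this can only be due to its topology.

A network $\cN'$ is a \emph{rewiring} of $\cN$ if the following two conditions hold.
\begin{itemize}
\item Each flow of $\cN'$ has a \emph{type}, which is a flow of $\cN$ with the same rate and the same bounds on packet size.
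\item Each server of $\cN'$ is a \emph{copy} of a server $v$ of $\cN$. That is, it has rate $C_v$, it is crossed by exactly one flow of each type in $F_v$ and by no other flow, and it uses the list of $v$.
\end{itemize}
The routes and the numbers of copies are free. Rewiring does not increase the utilization.

When all servers have rate $C$, a \emph{padding} of a network is obtained by inserting, anywhere in the routes, finitely many \emph{private} servers. These have rate $C$ and are crossed by one flow each.

\begin{theorem}[Exactness of the Test]\label{th:exact}
Let all servers of $\cN$ have the same rate $C$. Then every rewiring of $\cN$ is stable if and only if $\cN$ has no trap. If $\cN$ has a trap, it has a rewiring that is unstable and remains unstable under every padding.
\end{theorem}

The statement about padding is needed for Theorem~\ref{th:opt}. It also shows that the routes can be realized as paths in a directed graph, by joining consecutive servers with private links.

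\section{Proof of Theorem~\ref{th:exact}}\label{sec:proof}
Suppose that $\cN$ has a safe numbering, and order the flows of a rewiring by type. The flows at any server have distinct types, so this numbering is safe too, and Theorem~\ref{th:bound} applies.

Now let $S$ be a trap. If the utilization exceeds $1$, then $\cN$ and its paddings are unstable. We therefore assume that it is at most $1$.

The idea is as follows. Flows that drain a backlog of large packets hold a flow of small packets below its rate. They can do this to many flows at once, by meeting them at successive servers. Each held flow accumulates large packets behind its small ones, and on release it can take a turn at holding the others. The turns form a relay, and the flows that are held throughout it end with a larger backlog than the one that started it. We work at packet level, so we must also prevent rounding errors from building up over successive relays.

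\subsection{Service at One Server}
\begin{lemma}\label{lem:rr}
Let $(s,t)$ be backlogged for flow $i$ at $v$. Assume that the packets of $i$ transmitted in this interval have size at least $m$, and that those of $j\ne i$ have size at most $M$. Then
\[
D_j(s,t)\le\frac{w_{v,j}M}{w_{v,i}m}\,D_i(s,t)+w_{v,j}M .
\]
\end{lemma}
\begin{proof}
Suppose that $n\ge1$ transmissions of $j$ overlap $(s,t)$. From the first to the last of them, the scan advances by at least $\lfloor(n-1)/w_{v,j}\rfloor\ge n/w_{v,j}-1$ whole lists. Every opportunity of $i$ in between is used, and its packet is sent entirely within $(s,t)$. Thus $D_i(s,t)\ge w_{v,i}m\,(n/w_{v,j}-1)$, while $D_j(s,t)\le nM$.
\end{proof}

\begin{lemma}\label{lem:res}
Let $(s,t)$ be backlogged for $i$ at $v$, and partition $F_v\setminus\{i\}$ into $P$ and $Q$. Assume that $D_j(s,t)\le p_j(t-s)+c_j$ for $j\in P$, and that $D_j(s,t)\le\kappa_jD_i(s,t)+c_j$ for $j\in Q$. Then
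\[
D_i(s,t)\ge\frac{(C_v-\sum_{P}p_j)(t-s)-\sum_{P\cup Q}c_j}{1+\sum_Q\kappa_j}.
\]
\end{lemma}
\begin{proof}
The server is busy, so $\sum_{j\in F_v}D_j(s,t)=C_v(t-s)$.
\end{proof}

With $P=\emptyset$, the two lemmas give every backlogged flow the positive rate \eqref{eq:rate}, up to an additive constant. Hence a bounded number of released bits at the front of a flow crosses a bounded number of servers in bounded time. We call this the \emph{flushing property}.

\subsection{Rates Obtained from the Trap}
For each $i\in S$, choose a server $v(i)$ on its route with $\Phi_{v(i),i}(r_i;S)>C$, and write $\kappa_{ij}=\kappa_{v(i),i,j}$. The function \eqref{eq:Phi} is continuous in $x$ and vanishes at $0$. So there is $\mu_i\in(0,r_i)$ with $\Phi_{v(i),i}(\mu_i;S)=C$. Define
\begin{align*}
B_i&=\{j\in(F_{v(i)}\cap S)\setminus\{i\}:\ \kappa_{ij}\mu_i>r_j\},\\
E_i&=F_{v(i)}\setminus(B_i\cup\{i\}).
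\end{align*}
Let $\sigma_{ij}=\kappa_{ij}\mu_i$ for $j\in B_i$, and $\pi_{ij}=\min(r_j,\kappa_{ij}\mu_i)$ for $j\in E_i$. The definition of $\mu_i$ becomes
\begin{equation}\label{eq:full}
\mu_i+\sum_{j\in B_i}\sigma_{ij}+\sum_{j\in E_i}\pi_{ij}=C .
\end{equation}
Since $\mu_i<r_i$, $\pi_{ij}\le r_j$ and the utilization is at most $1$, the set $B_i$ is nonempty.

Let $I$ be a minimal nonempty subset of $S$ such that $B_i\subseteq I$ for all $i\in I$. The set $\bigcup_{i\in I}B_i$ has the same property, so
\begin{equation}\label{eq:I}
I=\textstyle\bigcup_{i\in I}B_i .
\end{equation}

\subsection{Constructing the Network}\label{sec:net}
A \emph{group} contains one flow of type $j$ for each pair $(i,j)$ with $i\in I$ and $j\in B_i$. The flows with the same $i$ form \emph{team $i$} of the group. For the flow $f$ associated with $(i,j)$, put $r_f=r_j$, $\mu_f=\mu_j$ and $\sigma_f=\sigma_{ij}$. Then
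\[
0<\mu_f<r_f<\sigma_f<C .
\]
Flow $f$ will advance at rate $\mu_f$ while it is held, and at rate $\sigma_f$ while it holds others. Define $g$, and choose an integer $L\ge2$, so that
\begin{equation}\label{eq:g}
g=\min_f\frac{\sigma_f-\mu_f}{\sigma_f-r_f}>1,\qquad \eta=(g-1)g^{L-1}>1 .
\end{equation}

A \emph{stage} has groups $G_0,\dots,G_L$. For $0\le m<k\le L$ and each $f\in G_k$, it has a server $H(f,m)$, said to be of \emph{level} $m$. If $f$ has type $i$, this server is a copy of $v(i)$. It is crossed by
\begin{itemize}
\item the flow $f$;
\item team $i$ of $G_m$;
\item one new single-hop flow of each type in $E_i$, called a \emph{local} flow.
\end{itemize}
Within the stage, a flow $f\in G_k$ first crosses $H(f,0),\dots,H(f,k-1)$. It then crosses the level-$k$ servers of its team, in an order that is common to the team. For $k<L$ there is at least one such server, by \eqref{eq:I}. For a team of $G_0$, we call the first one its \emph{entry server}. A stage is feed-forward.

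The network consists of three stages in a ring: group $G_L$ of each stage is identified with group $G_0$ of the next. Its flows cross their servers in the former stage and then those in the latter. This network is a rewiring of $\cN$. We fix any padding of it, possibly the empty one.

We need one constant. Suppose that the servers that a team crosses after its entry server are initially empty and carry no other traffic. Then the number of bits that have been transmitted by the entry server and are still in the network is bounded, whatever the input. To see this, take these servers in topological order. If at most $c$ such bits are ever upstream of a server $u$, then $u$ receives at most $Ct+c$ bits in any interval of length $t$, so its backlog is at most $c$. Partly transmitted packets add a bounded amount. Let $c_0$ be the sum of the resulting bounds over all teams. It depends only on the padded network.

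\subsection{Constructing the Trajectory}
We use \emph{small} packets, of minimum size, and \emph{large} packets, of maximum size. If the two sizes coincide, these words are just labels. A state of the network is \emph{$T$-ready} for a stage if:
\begin{enumerate}
\item[(R1)] all packets in the network are large packets of $G_0$;
\item[(R2)] for $f\in G_0$, the number $y_f$ of released bits not yet transmitted by its entry server satisfies
\[(\sigma_f-r_f)T\le y_f\le\sigma_fT;\]
\item[(R3)] at most $c_0$ bits that have been transmitted by entry servers are still in the network.
\end{enumerate}
The scan positions are arbitrary, and transmissions may be in progress.

Start from a $T$-ready state at time $0$. Put $t_0=0$ and $t_k=g^{k-1}T$ for $1\le k\le L$. To \emph{emit} $X$ bits at rate $p$ in packets of size $l$ means to release $\lfloor X/l\rfloor$ packets, waiting $l/p$ before each one. The sources act as follows.
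\begin{itemize}
\item $f\in G_0$ emits $\sigma_fT-y_f$ bits in large packets at rate $r_f$.
\item $f\in G_k$, with $0<k<L$, emits $\mu_ft_k$ bits in small packets and then $\sigma_f(t_{k+1}-t_k)$ bits in large packets, at rate $r_f$.
\item $f\in G_L$ emits $\mu_ft_L$ bits in small packets and then $(\sigma_f-r_f)\eta T$ bits in large packets, at rate $r_f$.
\item At $H(f,m)$, where $f$ has type $i$, the local flow of type $j$ starts at time $t_m$. It emits $\pi_{ij}(t_{m+1}-t_m)$ bits in large packets at rate $\pi_{ij}$.
\end{itemize}
All other flows are silent. The first rule tops up $G_0$ to a prescribed volume. This is what removes the errors inherited from the past.

Because there are three stages, each flow of $G_0$ is alone at its servers in the previous stage. Likewise, each team of $G_L$ is alone at its servers in the next stage.

The \emph{plan} of a flow $f\in G_k$ with $k<L$ is
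\[
x_f(t)=\mu_f\min(t,t_k)+\sigma_f\,[\min(t,t_{k+1})-t_k]^+ .
\]
For $f\in G_L$ it is $x_f(t)=\mu_f\min(t,t_L)$. For the local flow above it is $\pi_{ij}[\min(t,t_{m+1})-t_m]^+$. By \eqref{eq:g}, for $0<k<L$,
\begin{equation}\label{eq:supply}
\begin{aligned}
\mu_ft_k+\sigma_f(t_{k+1}-t_k)&\le r_ft_{k+1},\\
\mu_ft_L+(\sigma_f-r_f)\eta T&\le r_ft_L .
\end{aligned}
\end{equation}
By these inequalities and (R2), all emissions end by time $t_L$.

From now on, $O(1)$ denotes a quantity whose absolute value is bounded by a constant that depends only on the padded network. In particular, the constant depends neither on $T$ nor on the ready state. We take $T$ larger than a constant of this kind.

Cumulative functions count bits from time $0$, with one exception. For $f\in G_0$, they count all bits of $f$ since the network started, minus the number that its entry server had transmitted at time $0$. By (R1) and (R3), $D(0)=O(1)$ for every flow at every server $H(f,m)$ of the stage.

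A cumulative function $X$ of a flow with plan $x$ is \emph{on plan until $t^*$} if
\begin{align*}
X(t)&\ge x(t)-O(1)\quad\text{for all }t\ge0,\\
X(t)&\le x(t)+O(1)\quad\text{for }0\le t<t^* .
\end{align*}
Forwarding to the next server preserves this property, since it changes $X$ by at most one packet. So does crossing a server at which the flow is alone, by Lemma~\ref{lem:track} with $p=C$ and by $D\le A$.

The sources of local flows are on plan until $\infty$. The sources of $G_1,\dots,G_L$ are on plan until $0$, because \eqref{eq:supply} gives $x_f(t)\le r_ft$. So are those of $G_0$, because (R2) gives $\min(y_f+r_ft,\sigma_fT)\ge x_f(t)$.

\subsection{Verifying the Trajectory}
\begin{lemma}\label{lem:gate}
At $H(f,m)$, assume that all arrival functions are on plan until $t_m$, and that those of the local flows are on plan until $\infty$. Then all departure functions are on plan until $t_{m+1}$.
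\end{lemma}
\begin{proof}
Let $f\in G_k$ have type $i$, so that $k>m$. The index $h$ ranges over the flows at this server. All functions $D_h$ and $x_h$ are $C$-Lipschitz.

\textbf{Step 1: Before $t_m$.} We show that $D_h=x_h+O(1)$ on $[0,t_m]$. For $m=0$ this says that $D_h(0)=O(1)$. For $m\ge1$, the sum of the plans has slope $\mu_i+\sum_{j\in B_i}\mu_j$ on this interval. This is at most $C$, by \eqref{eq:full} and $\mu_j<\sigma_{ij}$. Lemma~\ref{lem:track}, applied to the aggregate, gives $\sum_hD_h\ge\sum_hx_h-O(1)$. The claim follows because $D_h\le A_h\le x_h+O(1)$ before $t_m$, for every $h$.

\textbf{Step 2: Between $t_m$ and $t_{m+1}$.} A team member $h$ has at most $\mu_ht_m$ bits in small packets. They have all arrived by time $t_m+O(1)$, since $A_h\ge x_h-O(1)$. By Step~1, only $O(1)$ of them are untransmitted at $t_m$. By the flushing property, they are all transmitted by a time $t'=t_m+O(1)$, which we take to be at least $t_m$. For every $h$ we still have $D_h(t')=x_h(t')+O(1)$.

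Since $t_k-t_m\ge t_{m+1}-t_m\ge\min(1,g-1)T$ and $T$ is large, we have $t'<t_{m+1}$, and $f$ has not finished its small packets at $t'$. Let $t''$ be the earlier of $t_{m+1}$ and the time at which the server starts the first large packet of $f$. On $(t',t'')$, flow $f$ transmits only small packets and the other flows transmit only large ones.

Let $\phi_h$ be the weight of $h$ times its packet size on this interval, and let $p_h$ be the slope of $x_h$ there. By \eqref{eq:full}, $\sum_hp_h=C$. By the definitions of $\sigma_{ij}$ and $\pi_{ij}$, the ratio $p_h/\phi_h$ equals $\mu_i/\phi_f$ for $f$ and for the team, and is at most $\mu_i/\phi_f$ for local flows. Order the flows by nondecreasing $p_h/\phi_h$, with local flows first. We prove by induction that
\begin{equation}\label{eq:low}
D_h\ge x_h-O(1)\quad\text{on }[t',t''] .
\end{equation}

Let $(s,t)\subseteq(t',t'')$ be backlogged for $h$, and let $P$ be the set of local flows that precede $h$. For $e\in P$, the induction hypothesis and $D_e\le A_e\le x_e+O(1)$ give
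\[
D_e(s,t)\le p_e(t-s)+O(1).
\]
Every other flow $e\ne h$ has $p_e/\phi_e\ge p_h/\phi_h$, that is, $\phi_e/\phi_h\le p_e/p_h$. For such a flow, Lemma~\ref{lem:rr} gives
\[
D_e(s,t)\le(p_e/p_h)\,D_h(s,t)+O(1).
\]
Lemma~\ref{lem:res} and $\sum_ep_e=C$ now give $D_h(s,t)\ge p_h(t-s)-O(1)$. Lemma~\ref{lem:track} yields \eqref{eq:low}.

On $[t',t'']$ the sum of the plans grows at rate $C$, and the sum of the departures cannot grow faster. Hence \eqref{eq:low} implies that $D_h=x_h+O(1)$ on $[t',t'']$ for all $h$.

If $t''<t_{m+1}$, then $f$ has sent all its small packets at $t''$, so
\[
\mu_it''+O(1)=D_f(t'')\ge\mu_it_k-O(1).
\]
Thus $t''=t_{m+1}-O(1)$ in either case. By the Lipschitz property, $D_h=x_h+O(1)$ on all of $[0,t_{m+1}]$.

\textbf{Step 3: After $t_{m+1}$.} For $h\ne f$, the plan is now constant, so the lower bound on $D_h$ persists. The total volume of such a flow is at most $x_h(t_{m+1})$. These flows therefore transmit only $O(1)$ further bits. Hence $D_f(s,t)\ge C(t-s)-O(1)$ on every backlogged interval of $f$ after $t_{m+1}$, and Lemma~\ref{lem:track} gives $D_f\ge x_f-O(1)$.
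\end{proof}

\begin{lemma}\label{lem:period}
There are constants $T_0$ and $c_1$, depending only on the padded network, with the following property. If $T\ge T_0$, the above emissions lead from any $T$-ready state to a state that is $(\eta T-c_1)$-ready for the next stage. This happens at a time $t_L+O(1)$, after all emissions have ended.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:gate} to the servers of the stage by increasing level and, within a level, in the order of each team. Its hypothesis holds each time. Indeed, apart from servers at which it is alone, a non-local flow comes to a level-$m$ server from a server of level $m-1$ or $m$, or from its source if $m=0$.

It follows that, at time $t_L$, only $O(1)$ bits of $G_0,\dots,G_{L-1}$ and of the local flows remain in the network. Moreover, each $f\in G_L$ leaves $H(f,L-1)$ on plan until $t_L$. In the next stage, the team of $f$ is alone, and the slopes of its plans add up to at most $C$. The argument of Step~1 thus gives $D_f(t)=\mu_ft+O(1)$ on $[0,t_L]$ at all the remaining servers of $f$. In particular, only $O(1)$ bits of small packets of $f$ remain at $t_L$.

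By the flushing property, there is a time $t^*=t_L+O(1)$, with $t^*>t_L$, at which only large packets of $G_L$ remain. This is (R1) for the next stage. Condition (R3) holds by the definition of $c_0$, since the servers concerned were empty at time $0$.

By time $t^*$, the entry server of $f\in G_L$ has transmitted $\mu_ft_L+O(1)$ bits of $f$. The number of released bits that it has not transmitted is therefore
\[
y'_f=(\sigma_f-r_f)\eta T+O(1).
\]
For a large enough constant $c_1$, we have $y'_f\ge(\sigma_f-r_f)(\eta T-c_1)$. As $r_f>0$, we also have $y'_f\le\sigma_f(\eta T-c_1)$ for large $T$. This is (R2).
\end{proof}

\subsection{End of the Proof}
Choose $T\ge\max(T_0,2c_1/(\eta-1))$, large enough that $r_fT$ exceeds every packet size for every $f$. In the empty network, let each flow $f$ of one group $G_0$ release a burst of $\sigma_fT$ bits, rounded down to whole large packets. This state is $T$-ready.

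Apply Lemma~\ref{lem:period} repeatedly around the ring. Each application multiplies $T$ by at least $(1+\eta)/2>1$. By (R2), the backlog is unbounded.

After the initial burst, a packet of size $l$ is always released at least $l/r_f$ after the previous packet of its flow $f$. Hence every source obeys one fixed token bucket of rate $r_f$ over the whole trajectory. The padded network is unstable. \qed

\section{Tight Utilization Thresholds}\label{sec:tight}
In this section all packet sizes lie in $[l,\theta l]$, for some $l>0$ and $\theta>1$. The proofs are in the Appendix.

\subsection{Consistent Weights}
Weights are \emph{consistent} if $w_{v,i}=a_v\omega_i$ for some positive numbers $a_v$ and $\omega_i$. This includes weights that are constant along each route, and weights that are proportional to the rates.

\begin{theorem}[Threshold for Consistent Weights]\label{th:cons}
\leavevmode
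\begin{enumerate}
\item[(a)] Every network with consistent weights and utilization at most $1/\theta$ is stable.
\item[(b)] For every $\rho\in(1/\theta,1)$, there is an unstable network of utilization $\rho$ in which all flows have the same rate, all servers have the same rate, and all weights equal $1$.
\end{enumerate}
\end{theorem}

\subsection{Optimized Weights}
Fix an integer $W\ge1$. For $0\le k\le W$, let
\[
\Pi_k=\prod_{m=1}^{k}\Bigl(1+\frac1{(\theta-1)m}\Bigr),\qquad Y_k=\frac{\Pi_k-1}{\Pi_W}.
\]
Then $0=Y_0<\dots<Y_W=1-1/\Pi_W=\rho^*(\theta,W)$. Number the flows by nondecreasing rate, and set
\begin{equation}\label{eq:rule}
w_{v,i}=k\quad\text{if}\quad Y_{k-1}\le\frac1{C_v}\sum_{j\in F_v,\ j>i}r_j<Y_k .
\end{equation}

\begin{theorem}[Threshold for Optimized Weights]\label{th:opt}
\leavevmode
\begin{enumerate}
\item[(a)] If the utilization is at most $\rho^*(\theta,W)$, then \eqref{eq:rule} defines weights in $\{1,\dots,W\}$, and the network is stable for all lists with these weights.
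\item[(b)] For every $\rho\in(\rho^*(\theta,W),1)$, there are servers of equal rate, flows of equal rate and routes, with utilization $\rho$, such that the network is unstable for every choice of lists with weights in $\{1,\dots,W\}$.
\end{enumerate}
\end{theorem}

In particular, WRR and IWRR have the same threshold. Interleaving improves the service curve \cite{TLB}, but it does not raise the utilization that can be guaranteed.

\section{Numerical Examples}\label{sec:num}
Table~\ref{tab:rho} evaluates \eqref{eq:rho}. The column $W=1$ equals $1/\theta$, so it is also the threshold for consistent weights of any size. As $W$ grows,
\[
1-\rho^*(\theta,W)\sim\Gamma\Bigl(\frac{\theta}{\theta-1}\Bigr)\,W^{-1/(\theta-1)} .
\]
For packets of 64 to 1522 bytes, a guarantee of $90\%$ in all topologies requires weights of 75 bits.

\begin{table}[htbp]
\centering
\caption{The threshold $\rho^*(\theta,W)$, in percent}\label{tab:rho}
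\begin{tabular}{c|cccc}
$\theta$ & $W=1$ & $W=15$ & $W=255$ & $W=65535$\\\hline
$2$ & 50.0 & 93.8 & 99.6 & $>99.9$\\
$4$ & 25.0 & 64.3 & 85.9 & 97.8\\
$1522/64$ & 4.2 & 13.4 & 23.4 & 40.0
\end{tabular}
\end{table}

Instability does not require a large network. Take a server of rate $1$ with two flows of rate $\rho/2$, weight $1$ and packet sizes in $[l,\theta l]$. If $2/(1+\theta)<\rho\le1$, the two flows form a trap, with
\[
\mu=\frac1{1+\theta},\quad\sigma=\frac\theta{1+\theta},\quad g=\frac{\theta-1}{\theta-(1+\theta)\rho/2}.
\]
There are no local flows. The two types have the same parameters and need not be distinguished, so the argument of Section~\ref{sec:proof} applies verbatim with one flow per group. This gives $3L$ flows, $3L(L+1)/2$ servers and routes of at most $2L$ hops. The network is unstable whenever $(g-1)g^{L-1}>1$.

For $L=2$, the servers are $U_s,V_s,Z_s$ and the flows are $f_s,e_s$, for $s\in\mathbb Z/3\mathbb Z$. The routes are
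\[
f_s:\ V_{s-1},\,Z_{s-1},\,U_s,\,V_s,\qquad e_s:\ U_s,\,Z_s .
\]
This network is unstable if $g$ exceeds the golden ratio. As $g=2$ at $\rho=1$, this happens below full utilization for every $\theta>1$. Table~\ref{tab:small} gives some values.

\begin{table}[htbp]
\centering
\caption{Unstable networks with two flows per server, $\theta=1522/64$}\label{tab:small}
\begin{tabular}{c|cccc}
$L$ & Flows & Servers & Max.\ hops & Unstable for $\rho\ge$\\\hline
2 & 6 & 9 & 4 & 78.3\%\\
3 & 9 & 18 & 6 & 66.5\%\\
5 & 15 & 45 & 10 & 53.2\%\\
10 & 30 & 165 & 20 & 38.4\%
\end{tabular}
\end{table}

\section{Conclusion}
Per-flow queues and token-bucket sources do not make a round-robin network stable when packet sizes vary. For servers of equal rate, the absence of a trap is exactly the condition for stability under all interconnections. The utilization that can be guaranteed in all topologies is $1/\theta$ with consistent weights, and $\rho^*(\theta,W)$ with the best weights up to $W$. A higher guarantee must use the topology, constrain the traffic further, or rely on a different scheduler such as DRR.

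Three questions remain open: the exact thresholds for routes of bounded length, the exact test for servers of unequal rates, and the size of the smallest network that satisfies Theorem~\ref{th:opt}(b).

\appendix

\subsection{Proof of Theorem~\ref{th:bound}}
We use induction on $i$. Let $(s,t)$ be backlogged for $i$ at $v$. For $j\in P_{v,i}$, the delay of $j$ is at most $d_j$ by induction. The bits of $j$ that $v$ transmits in $(s,t)$ were therefore released in $[s-d_j,t]$, and
\[
D_j(s,t)\le r_j(t-s)+b_j+r_jd_j .
\]
For $j\in Q_{v,i}$, Lemma~\ref{lem:rr} gives
\[
D_j(s,t)\le\kappa_{v,i,j}D_i(s,t)+w_{v,j}\lmax_j .
\]
Since $i$ is safe in $\{i,\dots,n\}$,
\[
r_i\Bigl(1+\sum_{j\in Q_{v,i}}\kappa_{v,i,j}\Bigr)\le C_v-\sum_{j\in P_{v,i}}r_j .
\]
In particular, the right-hand side is positive. By Lemma~\ref{lem:res}, $r_i[t-\tau_{v,i}]^+$ is a strict service curve for $i$ at $v$. Then \eqref{eq:e2e} gives the bound $d_i$. \qed

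\subsection{Proof of Theorem~\ref{th:cons}}
(a) Number the flows by nondecreasing $r_i/\omega_i$. For $j>i$ we have $\kappa_{v,i,j}r_i\le\theta\omega_jr_i/\omega_i\le\theta r_j$. Hence
\[
\Phi_{v,i}(r_i;\{i,\dots,n\})\le\theta\sum_{j\in F_v}r_j\le C_v ,
\]
and Theorem~\ref{th:bound} applies.

(b) Take one server of rate $N/\rho$ with $N$ flows of rate $1$, weight $1$ and size bounds $l$ and $\theta l$. For large $N$ we have $1+\theta(N-1)>N/\rho$, so the set of all flows is a trap. Apply Theorem~\ref{th:exact}. \qed

\subsection{Proof of Theorem~\ref{th:opt}(a)}
The definition of $\Pi_k$ gives $(\theta-1)\bigl(k\Pi_k-(k-1)\Pi_{k-1}\bigr)=\theta\Pi_{k-1}$. Summing over $k$, we obtain
\begin{equation}\label{eq:Pi}
(\theta-1)\Pi_k=\frac\theta k\sum_{m=0}^{k-1}\Pi_m,\qquad1\le k\le W .
\end{equation}

Fix $v$. For $i\in F_v$, let $q_i=\sum_{j\in F_v,\,j>i}r_j/C_v$. Since $r_i>0$, we have $q_i<\rho^*=Y_W$, so \eqref{eq:rule} is well defined. Let $w(q)=k$ for $q\in[Y_{k-1},Y_k)$, so that $w_{v,j}=w(q_j)$. The intervals $[q_j,q_j+r_j/C_v)$, for $j\in F_v$ with $j>i$, partition $[0,q_i)$. As $w$ is nondecreasing,
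\[
\frac1{C_v}\sum_{j\in F_v,\,j>i}w_{v,j}r_j\le\int_0^{q_i}w(q)\,dq .
\]
Let $k=w_{v,i}$. For $j>i$ we have $r_i\le r_j$, and so $\kappa_{v,i,j}r_i\le\theta w_{v,j}r_j/k$. Therefore
\[
\frac{\Phi_{v,i}(r_i;\{i,\dots,n\})}{C_v}\le\rho^*+\psi(q_i),
\]
where $\psi(q)=\frac\theta k\int_0^qw-q$. On $[Y_{k-1},Y_k]$, the function $\psi$ has slope $\theta-1>0$. Also, $\int_0^{Y_k}w=kY_k-\sum_{m=0}^{k-1}Y_m$. By \eqref{eq:Pi},
\[
\psi(q_i)\le\psi(Y_k)=(\theta-1)Y_k-\frac\theta k\sum_{m=0}^{k-1}Y_m=\frac1{\Pi_W}=1-\rho^* .
\]
The numbering is safe, and Theorem~\ref{th:bound} applies. \qed

\subsection{Proof of Theorem~\ref{th:opt}(b)}
We first show that one server has a trap for all weights. We then build a network in which every choice of lists creates a padded instance of the construction in Theorem~\ref{th:exact}.

\begin{lemma}\label{lem:alltrap}
Let $\rho^*(\theta,W)<\rho<1$. Consider one server of rate $C=N/\rho$, with $N$ flows of rate $1$ and size bounds $l$ and $\theta l$. If $N$ is large enough, there is a trap for all weights in $\{1,\dots,W\}$.
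\end{lemma}
\begin{proof}
Suppose that weights $w_1,\dots,w_N$ have no trap. Let $S_k=\{j:w_j\le k\}$ and $M_k=|S_k|$. Then $M_0=0$, $M_W=N$ and $\sum_{j\in S_k}w_j=kM_k-\sum_{m=0}^{k-1}M_m$.

If $S_k$ is nonempty, it has a safe member $i$. We have $w_i\le k$, and each $j\notin S_k$ contributes $1$ to \eqref{eq:Phi}. Hence
\[
C\ge1-\theta+\frac\theta k\sum_{j\in S_k}w_j+N-M_k .
\]
With $c=C-N+\theta-1>0$, this reads
\[
(\theta-1)(M_k+c)\le\frac\theta k\sum_{m=0}^{k-1}(M_m+c).
\]
This inequality also holds if $S_k$ is empty. By induction and \eqref{eq:Pi}, $M_k+c\le c\,\Pi_k$ for all $k$. For $k=W$ we obtain
\[
\frac N{N/\rho+\theta-1}=\frac N{N+c}\le1-\frac1{\Pi_W}=\rho^* ,
\]
which is false for large $N$.
\end{proof}

Fix such an $N$. In all the networks below, each flow has a type in $\{1,\dots,N\}$, rate $1$ and size bounds $l$ and $\theta l$. Each server $u$ has rate $C$ and is crossed by exactly one flow of each type $p$, denoted by $u[p]$. The utilization is thus $\rho$.

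Let $\Lambda$ be the finite set of lists over the types with weights in $\{1,\dots,W\}$. For $\lambda\in\Lambda$, Lemma~\ref{lem:alltrap} and Theorem~\ref{th:exact} give a network $\cG_\lambda$ that is unstable under every padding when all its servers use $\lambda$. Let $\cG$ be the disjoint union of the $\cG_\lambda$, with the lists removed.

We use the Hales--Jewett theorem \cite{HJ}. For all finite sets $V$ and $\Lambda$, it provides an integer $d$ such that every map $V^d\to\Lambda$ is constant on some \emph{line}. A line is given by a nonempty set $J\subseteq\{1,\dots,d\}$ and by elements $u_s\in V$ for $s\notin J$. It consists of the points $\hat u$, $u\in V$, whose $s$th coordinate is $u$ for $s\in J$ and $u_s$ otherwise. Steps 2 and 3 below adapt the partite lemma of Ne\v{s}et\v{r}il and R\"odl \cite{NR} to ordered routes.

\textbf{Step 1: Making two flows meet at most once.} Let $Z$ be the vector space over $\mathbb F_2$ with one basis vector $e_{f,u}$ for each flow $f$ of $\cG$ and each server $u$ on its route. Define $\widetilde\cG$ with servers $(u,z)$ and flows $(f,z)$, for $z\in Z$. We call them \emph{lifts} of $u$ and of $f$. Flow $(f,z)$ has the type of $f$, and its route is that of $f$ with each $u$ replaced by $(u,z+e_{f,u})$. Each lift of $u$ is then crossed by exactly one lift of each flow of $u$.

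Two distinct lifts of the same flow never meet. Suppose that $(f,z)$ and $(f',z')$, with $f\ne f'$, meet twice. They do so at lifts of distinct servers $u$ and $u'$, and
\[
e_{f,u}+e_{f',u}=z+z'=e_{f,u'}+e_{f',u'} .
\]
This is impossible, as the four basis vectors are distinct. So two flows of $\widetilde\cG$ share at most one server.

\textbf{Step 2: The network.} Let $V$ be the set of servers of $\widetilde\cG$, and take $d$ from the Hales--Jewett theorem. The network $\cH$ has server set $V^d$. Its flows of type $p$ are the tuples $(f_1,\dots,f_d)$ of flows of $\widetilde\cG$ of type $p$. The route of such a tuple is the Cartesian product of the routes of $f_1,\dots,f_d$, in lexicographic order. Server $(z_1,\dots,z_d)$ is crossed by exactly one flow of type $p$, namely $(z_1[p],\dots,z_d[p])$. We show that $\cH$ is unstable for every choice of lists.

\textbf{Step 3: Finding a uniformly configured part.} A choice of lists is a map $V^d\to\Lambda$. Take a line on which it has a constant value $\lambda$. For a flow $f$ of $\widetilde\cG$ of type $p$, let $\hat f$ be the flow of $\cH$ whose $s$th coordinate is $f$ for $s\in J$ and $u_s[p]$ otherwise. Then $\hat f$ crosses $\hat u$ if and only if $f$ crosses $u$, and these servers appear in the same order on both routes.

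Suppose that a server $(z_1,\dots,z_d)$ is crossed by two distinct flows $\hat f$ and $\hat f'$. They have distinct types $p$ and $p'$. For $s\notin J$, both $z_s$ and $u_s$ are crossed by $u_s[p]$ and $u_s[p']$, so $z_s=u_s$ by Step~1. For $s\in J$, $z_s$ is the unique server shared by $f$ and $f'$. Hence the server lies on the line.

Consequently, if only flows of the form $\hat f$ send packets, every server off the line carries at most one flow. Such a server acts as a private server, whatever its list.

\textbf{Step 4: Transferring the trajectory.} Let $\operatorname{len}(f)$ be the length of the route of $f$, and let $\operatorname{pos}_f(u)$ be the position of $u$ on it, counted from $0$. The route of $(f_1,\dots,f_d)$ has length $\prod_s\operatorname{len}(f_s)$, and $(z_1,\dots,z_d)$ occupies position
\[
\sum_{s=1}^d\operatorname{pos}_{f_s}(z_s)\prod_{s'>s}\operatorname{len}(f_{s'}) .
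\]
For the fixed line, the position of $\hat u$ on the route of $\hat f$ therefore depends only on the type of $f$, on $\operatorname{len}(f)$ and on $\operatorname{pos}_f(u)$. The length of that route depends only on the first two. These data are the same for all lifts of a flow of $\cG$. So all its lifts meet servers off the line at the same positions, and these positions define one padding of $\cG_\lambda$.

This padding has a trajectory with token-bucket sources and unbounded backlog, by the proof of Theorem~\ref{th:exact}. For each lift $f$ of a flow $f_0$ of $\cG_\lambda$, let $\hat f$ release the same packets as $f_0$ at the same times. Keep all other flows of $\cH$ silent.

Let $u$ be a lift of a server $u_0$ of $\cG_\lambda$. Then $\hat u$ uses the same list $\lambda$ as $u_0$, and it carries exactly one counterpart of each flow of $u_0$, of the same type. The scheduler is deterministic. By induction over the events, every packet of $\hat f$ crosses the servers of its route at the same times as the corresponding packet of $f_0$. The backlog of $\cH$ is therefore unbounded. \qed

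\end{document}
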